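\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\guas}{\textbf{GUAS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Pic}{Pic}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf A note on the limits of spectral stability conditions for
switched systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

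\begin{abstract}
We ask whether the stability under arbitrary switching of a linear system
with modes $A_1,\dots,A_m\in\R^{n\times n}$ is determined by its frozen
spectra, that is, by the eigenvalues of each convex combination of the modes.
For $n=m=2$ the criterion of Balde, Boscain and Mason shows that it is. We
prove that for two modes and $n\geq3$ these data never guarantee stability:
\emph{every} real pair has the same frozen spectra as real pairs with
arbitrarily large Lyapunov exponent. We also treat the other values of $n$
and $m$. The frozen spectra determine the exponent of every planar system, and
of almost every system with $n,m\geq3$ and $(n,m)\neq(3,3)$. For $n=m=3$ they
fail to determine stability on a nonempty open set.
\end{abstract}

\section{Introduction}

Fix a tuple $A=(A_1,\dots,A_m)$ of real $n\times n$ matrices and consider the
switched system
\begin{equation}\label{sys}
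\dot x(t)=A_{u(t)}x(t),\qquad x\in\R^n,
\end{equation}
where $u(\cdot):[0,\infty)\to\{1,\dots,m\}$ is an arbitrary measurable signal.
We want to know whether its global uniform asymptotic stability (\guas, see
Definition~\ref{d-stab}) can be decided from the \emph{frozen spectra}, namely
the eigenvalues of $s_1A_1+\dots+s_mA_m$ as functions of the convex weights
$s_i$. Two tuples with the same frozen spectra are called \emph{isospectral}.

For $n=m=2$ the stability problem was solved in \cite{Bos,BB}. Balde, Boscain
and Mason \cite{BBM} then expressed the solution through the traces and
determinants of $A_1,A_2$ and the quantity
$\Gamma=\frac12(\tr A_1\tr A_2-\tr(A_1A_2))$. These five numbers carry exactly
the same information as the frozen spectra, because
\begin{multline*}
\det(\lam I-s_1A_1-s_2A_2)=\lam^2-\lam(s_1\tr A_1+s_2\tr A_2)\\
+s_1^2\det A_1+2s_1s_2\Gamma+s_2^2\det A_2 .
\end{multline*}
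So in the plane the frozen spectra decide stability, although by a rule much
subtler than the sign of their real parts.

It is well known that this sign is not enough. All convex combinations can be
Hurwitz for an unstable planar system (case \textbf{S4} of \cite{BBM}), and in
higher dimension even for an unstable positive system \cite{GSM,FMC}. Such
examples refute one particular spectral condition, and leave open whether a
finer one works, as it does in the plane. Other parts of the planar theory do
extend: stability for periodic signals implies \guas\ up to dimension three
\cite{BM}, though not in general \cite{Mor}.

The aim of this note is to find how far a criterion based on the data of
\cite{BBM} can reach. The answer splits into four cases
(Theorem~\ref{t-main}).

\begin{description}
\item[I1:] in the plane, isospectral systems have the same Lyapunov exponent,
whatever the number of modes.

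\item[I2:] for two modes in dimension $n\geq3$, every system is isospectral to
systems that grow at arbitrarily large exponential rates. Thus the frozen
spectra do not even provide a sufficient condition for stability that applies
to a single pair. This is our main result.

\item[I3:] for three modes in dimension three, there is a nonempty open set of
\guas\ systems, each isospectral to an exponentially unstable one.

\item[I4:] for all other $n,m\geq3$, the frozen spectra again determine the
Lyapunov exponent, for almost every system.
\end{description}

The closest earlier work is algebraic. Over $\C$, the pairs with a given smooth
spectral curve are parametrized, up to similarity, by the complement of the
theta divisor in its Jacobian \cite{Vin,Bea}. This set is noncompact when
$n\geq3$. For \textbf{I2} we need real matrices, arbitrary singular curves (a
commuting pair gives a union of lines), and control of the dynamics. We obtain
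all three by deforming a single nilpotent pencil. The idea of combining a
submersion at a nilpotent point with a rescaling is the nilpotent-Jacobian
method of \cite{DJOD}, introduced for sign patterns of one matrix. It settles
odd $n$; for even $n$ we add a degree argument.

Case \textbf{I1} is elementary and, for $m=2$, follows from \cite{BBM}. Case
\textbf{I3} exploits the classical fact that a smooth cubic surface has 72
determinantal representations \cite{Bea}. For $m\geq3$, Reichstein and Vistoli
\cite{RV} proved that a generic isospectral class contains finitely many
similarity classes, and asked whether there are two when $m\geq4$. We deduce
\textbf{I4} from known theorems on Picard groups, and this deduction may be
familiar to geometers. General background on switched systems can be found in
\cite{Lib}.

Section~\ref{s-stab} fixes the terminology, and the results are stated in
Section~\ref{s-2}. Section~\ref{s-normal} shows that, for $n\geq3$, all
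isospectral classes of pairs share a nilpotent normal form at infinity.
Section~\ref{s-proof} completes the proofs.

\subsection{Notions of stability}\label{s-stab}

We write $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean operator
norm, and $\|A\|=\max_i\|A_i\|$. Let $\Phi_u(t)$ be the fundamental matrix of
\eqref{sys} with $\Phi_u(0)=I$.

\begin{definition}\label{d-stab}
The \textbf{Lyapunov exponent} of $A$ is
\[
\Lambda(A)=\lim_{t\to\infty}\frac1t\log\sup_u\|\Phi_u(t)\|.
\]
The system is \guas\ if $\sup_u\|\Phi_u(t)\|\to0$ as $t\to\infty$, and
\textbf{exponentially unstable} if $\Lambda(A)>0$.
\end{definition}

\begin{remark}\label{r-basic}
We use the following standard facts. The supremum is unchanged if we keep only
piecewise constant signals. By submultiplicativity, \guas\ is equivalent to
$\Lambda(A)<0$ and is an open condition on $A$. One has $\Lambda(A)\leq\|A\|$
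and, by the Berger--Wang theorem \cite{BW},
\begin{equation}\label{e-bw}
\Lambda(A)=\sup\frac{\log\rho\big(e^{t_1A_{i_1}}\cdots e^{t_jA_{i_j}}\big)}
{t_1+\dots+t_j},
\end{equation}
where the supremum runs over all finite products with positive times. The
exponent is invariant under simultaneous similarity, real or complex. Reversing
the signal shows that it is also invariant under
$A\mapsto A^T=(A_1^T,\dots,A_m^T)$.
\end{remark}

\section{Spectral conditions for linear switched systems}\label{s-2}

We identify a tuple $A$ with the linear map $A(s)=s_1A_1+\dots+s_mA_m$, which
we call a \emph{pencil} when $m=2$. Its \emph{characteristic form} is
\[
p_A(\lam,s)=\det(\lam I-A(s)).
\]
By homogeneity, $A$ and $B$ are isospectral (eigenvalues being counted with
multiplicity) if and only if $p_A=p_B$. A \emph{polynomial invariant} is a
polynomial in the entries of $A$ that is unchanged by simultaneous similarity.
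Matrices and forms are real unless otherwise stated.

\begin{remark}\label{r-theta}
The tuples $A$ and $A^T$ are always isospectral. For $n\geq3$ and $m\geq 2$
they are generically not similar, because the invariant
\[
\theta(A)=\tr(A_1^2A_2^2A_1A_2)
\]
separates them. Indeed, denote the matrix units by $E_{ij}$. For
$A_1=E_{11}+2E_{22}$ and $A_2=E_{12}+E_{23}+E_{31}$ one finds $\theta(A)=4$ and
$\theta(A^T)=2$.
\end{remark}

\subsection{Statement of the results}

\begin{theorem}\label{t-main}
Let $n,m\geq2$.
\begin{description}
\item[I1] If $n=2$, then isospectral tuples have the same Lyapunov exponent.

\item[I2] If $n\geq3$ and $m=2$, then for every pair $A$ there is a sequence of
pairs $B^\nu$, isospectral to $A$, with the following properties.
\begin{itemize}
\item[(a)] $\|B^\nu\|\to\infty$ and $\Lambda(B^\nu)\geq c_n\|B^\nu\|$, where
$c_n>0$ depends only on $n$.
\item[(b)] For every $r\geq1$ and every $(t_1,\dots,t_{2r})$ in an open subset
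of full measure of $(0,\infty)^{2r}$,
\[
\lim_{\nu\to\infty}\rho\big(e^{t_1B_1^\nu}e^{t_2B_2^\nu}\cdots
e^{t_{2r-1}B_1^\nu}e^{t_{2r}B_2^\nu}\big)=\infty .
\]
\end{itemize}

\item[I3] If $n=m=3$, then there is a nonempty open set of \guas\ triples, each
of which is isospectral to an exponentially unstable triple.

\item[I4] If $n,m\geq3$ and $(n,m)\neq(3,3)$, then for Lebesgue almost every
$A$, each tuple $B$ isospectral to $A$ is similar to $A$ or to $A^T$. In
particular $\Lambda(B)=\Lambda(A)$.
\end{description}
\end{theorem}

Item \textbf{I2} gives a lower bound on the invariants that a
coordinate-invariant criterion must use. The bound is attained in dimension
three.

\begin{corollary}\label{c-inv}
Let $m=2$ and $n\geq3$.
\begin{itemize}
\item[(i)] A sufficient condition for \guas\ that depends only on $p_A$ is
satisfied by no pair. The same holds if it may also depend on the polynomial
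invariants of degree at most three.
\item[(ii)] If $n=3$, then $p_A$ and the single quartic invariant
$\tr(A_1^2A_2^2)$ determine $\Lambda(A)$.
\end{itemize}
\end{corollary}

\begin{remark}
Nothing is assumed about $A$ in \textbf{I2}. For instance, $A_1$ and $A_2$ may
be diagonal, with entries as negative as one likes. The rate in (a) matches the
trivial bound $\Lambda(B)\leq\|B\|$ up to a constant. By (b), the instability
does not depend on fast switching: almost every prescribed periodic signal,
however slow, destabilizes $B^\nu$ for large $\nu$. Exceptional signals must be
allowed. If $A_1$ has eigenvalues $-1$ and $-1\pm2\pi i$, then
$e^{B_1}=e^{-1}I$ for every isospectral $B$.
\end{remark}

\section{Proof of the main results}

\subsection{A normal form at infinity}\label{s-normal}

In this section $m=2$. Our model is the classical nilpotent pencil
\[
\begin{pmatrix}0&s_1&0\\ s_2&0&s_1\\ 0&-s_2&0\end{pmatrix}=s_1N_1+s_2N_2 .
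\]
All its frozen eigenvalues vanish, but
$\tr(e^{tN_1}e^{tN_2})=3-t^4/4$, so it is exponentially unstable. We first
define such a pencil in every odd dimension $d=2k+1\geq3$.

Let $\F_j$ be the space of real binary forms of degree $j$. Take
$V=\F_k\oplus\F_{k-1}$, in the variables $y=(y_1,y_2)$, and identify $V$ with
$\R^d$ through the monomial basis. For $s\in\R^2$ put
\[
y_s=s_1y_1+s_2y_2,\qquad D_s=s_2\partial_{y_1}-s_1\partial_{y_2},\qquad
N(s)(f,g)=(y_s\,g,\;D_sf).
\]
These operators come from the standard representations of the Lie superalgebra
$\mathfrak{osp}(1|2)$, but we verify directly all that we need. We denote by
$\mathcal P_d$ the affine space of forms of degree $d$ in $(\lam,s_1,s_2)$ in
which $\lam^d$ has coefficient one, and by $\adj$ the adjugate matrix.

\begin{lemma}\label{l-N}
The pencil $N$ has the following properties.
\begin{enumerate}
\item $p_N=\lam^d$ and $\adj(-N(s))=N(s)^{d-1}=v(s)w(s)$, where $v$ is a column
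and $w$ is a row. The entries of $v$ span the forms of degree $k$ in $s$, and
so do those of $w$.
\item $\tr(N_1^{d-1}N_2^{d-1})=(-1)^k(k!)^2$.
\item There is a smooth map $\sigma$ from a neighborhood of $\lam^d$ in
$\mathcal P_d$ to the $d\times d$ pencils, such that $\sigma(\lam^d)=N$ and
$p_{\sigma(Q)}=Q$ for all $Q$.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{l-N}}
Since $D_sy_s=0$, we have
$N(s)^{2j}(f,g)=(y_s^jD_s^jf,\,y_s^jD_s^jg)$. Hence $N(s)^{2k}=v(s)w(s)$, where
\[
v(s)=(y_s^k,0),\qquad w(s)(f,g)=D_s^kf=k!\,f(s_2,-s_1).
\]
The nonzero entries of $v$, and those of $w$, are nonzero multiples of all the
monomials of degree $k$ in $s$. As $N(s)v(s)=0$, we get $N(s)^d=0$. So
$p_N=\lam^d$ and $\adj(\lam I-N)=\sum_{j<d}\lam^{d-1-j}N^j$, which gives item 1.
Item 2 follows from $w(1,0)v(0,1)=(-1)^kk!$ and $w(0,1)v(1,0)=k!$.

For item 3 we must show that $C\mapsto p_C$ is a submersion at $N$. By Newton's
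identities we may replace this map with
$C\mapsto(\frac1j\tr C(s)^j)_{j=1}^d$. Its differential at $N$ sends a pencil
$X$ to
\[
\big(\tr(N(s)^{j-1}X(s))\big)_{j=1}^d\in\F_1\oplus\dots\oplus\F_d .
\]
Let $W$ be the image of this differential.

For $G\in SL_2(\R)$, let $R_G$ act on $V$ by the substitution $y\mapsto G^Ty$.
This substitution sends $y_s$ to $y_{Gs}$, and $D_{Gs}R_G=R_GD_s$ because
$\det G=1$. Thus $R_GN(s)R_G^{-1}=N(Gs)$. Replacing $X(s)$ with
$R_G^{-1}X(Gs)R_G$, we see that $W$ is invariant under the substitution
$s\mapsto Gs$.

The spaces $\F_1,\dots,\F_d$ are irreducible and pairwise nonisomorphic
representations of $SL_2(\R)$. Therefore $W$ is the sum of some of them. Its
projection on each $\F_j$ is nonzero: since $N_1^{j-1}\neq0$, it suffices to
take $X_1=(N_1^{j-1})^T$ and to evaluate at $s=(1,0)$. So $W$ is the whole sum.
\qed

In even dimension we shall also have to factor a binary form, possibly with
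multiple roots, in a way that survives perturbation.

\begin{lemma}\label{l-deg}
Let $a,b\geq1$ be integers with $ab$ even, and let $\psi\in\F_{a+b}$ be
nonzero. There exist a compact set $K\subset\F_a\times\F_b$ and $\delta>0$ such
that every continuous map $F:K\to\F_{a+b}$ with $|F(f,g)-fg|<\delta$ on $K$
takes the value $\psi$.
\end{lemma}

\pf{Lemma~\ref{l-deg}}
By symmetry we assume that $a$ is even. After a linear change of variables and
a rescaling we have $\psi(1,0)=1$. We identify a form $f$ with the polynomial
$f(z,1)$. Let $\F_j^+$ and $\F_j^1$ be the sets where the coefficient of $z^j$
is positive and equal to one, respectively. The multiplication map
\[
\pi:\F_a^1\times\F_b^+\to\F_{a+b}^+
\]
acts between convex manifolds of the same dimension $a+b+1$. It is proper,
since on a compact subset of the target the roots are bounded and the leading
coefficient stays in a compact subset of $(0,\infty)$. So it has a Brouwer
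degree.

The differential of $\pi$ is $(\dot f,\dot g)\mapsto\dot fg+f\dot g$, where
$\deg\dot f<a$ and $\deg\dot g\leq b$. Use the remainder and the quotient
modulo $f$ as coordinates in the target; this change of basis has determinant
one. The differential becomes block triangular, and its diagonal blocks are
multiplication by $g$ on $\R[z]/(f)$ and the identity. Its determinant is
therefore $\prod_{f(z)=0}g(z)$.

Choose $\psi_0\in\F_{a+b}^+$ with simple roots, at most one of which is real.
As $a$ is even, $\pi^{-1}(\psi_0)$ is nonempty, and at each of its points $f$
has only nonreal roots. These come in conjugate pairs and are not roots of $g$,
so the determinant is positive. Hence $\pi$ has nonzero degree.

Let $K$ be the closure of a relatively compact open neighborhood $\Omega$ of
$\pi^{-1}(\psi)$ in $\F_a^1\times\F_b^+$, and let $\delta$ be the distance from
$\psi$ to $\pi(\partial\Omega)$. The linear homotopy from $\pi$ to $F$ avoids
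$\psi$ on $\partial\Omega$. Thus
$\deg(F,\Omega,\psi)=\deg(\pi,\Omega,\psi)\neq0$.
\qed

Given $n\geq3$, let $d=2k+1$ be the largest odd integer not exceeding $n$. Put
$\widehat N=N$ if $n=d$, and $\widehat N=N\oplus0$ if $n=d+1$.

\begin{proposition}\label{p-normal}
Let $A$ be any pair of $n\times n$ matrices, with $n\geq3$. For all small
$\eps>0$ there is a pair $B^\eps$, isospectral to $A$, such that
$\eps B^\eps\to\widehat N$ as $\eps\to0$.
\end{proposition}

\pf{Proposition~\ref{p-normal}}
It is enough to find pencils $M^\eps\to\widehat N$ whose characteristic form is
$p_A(\lam,\eps s)$, and to set $B^\eps=M^\eps/\eps$. Note that
$p_A(\lam,\eps s)\to\lam^n$. If $n$ is odd we take
$M^\eps=\sigma(p_A(\lam,\eps s))$. From now on $n=2k+2$.

\smallskip
\emph{Step 1: preparation.}
We may replace $A(s)$ with $A(s)-\mu(s)I$ for any real linear form $\mu$,
because adding $\mu(s)I$ back to $B^\eps(s)$ does not change the limit of
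$\eps B^\eps$. Write
\[
p_A(\lam,s)=\lam\,q(\lam,s)+\varphi(s),\qquad q\in\mathcal P_d,\quad
\varphi\in\F_n .
\]
If $4$ divides $n$, put $\ell=1$ and $h=k+1$.

If $n\equiv2\pmod4$, then $\lam_0I-A(s^0)$ is singular for some real
$(\lam_0,s^0)\neq0$. Otherwise $x,A_1x,A_2x$ would be independent for all
$x\neq0$. The sphere $S^{n-1}$ would then carry two everywhere independent
tangent vector fields, which is impossible when $n\equiv2\pmod 4$ \cite{Ada}.
Clearly $s^0\neq0$, so by choosing $\mu(s^0)=\lam_0$ we may assume that
$\varphi(s^0)=0$. In this case let $\ell$ be a nonzero linear form vanishing at
$s^0$, and put $h=k$.

In both cases $\varphi=\ell\psi$ with $\psi\in\F_{k+1+h}$, and $(k+1)h$ is even.
If $\psi\neq0$, let $K\subset\F_{k+1}\times\F_h$ be given by Lemma~\ref{l-deg}.
If $\psi=0$, let $K=\{(0,0)\}$. By item 1 of Lemma~\ref{l-N} there are linear
maps $f\mapsto c_f$ on $\F_{k+1}$ and $g\mapsto b_g$ on $\F_h$ such that
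\[
c_f\,v=f,\qquad w\,b_g=-g .
\]
Here $c_f$ is a row of linear forms, and $b_g$ is a column of forms of degree
$h-k$. Thus $\ell b_g$ is a column of linear forms.

\smallskip
\emph{Step 2: a bordered pencil.}
For a $d\times d$ pencil $C$ and $(f,g)\in K$, consider
\[
M=\begin{pmatrix}C&\eps^{k+1}\ell\,b_g\\ \eps^{k+1}c_f&0\end{pmatrix}.
\]
Expansion along the border gives
$p_M=\lam p_C-\eps^n\ell\,c_f\adj(\lam I-C)\,b_g$. Define $E$ by
\[
\lam\,E(C,f,g)=\ell\,c_f\big(\adj(\lam I-C)-\adj(-C)\big)b_g .
\]
Then $E$ is a form of degree $d$ in $(\lam,s)$ with no $\lam^d$ term, and it
depends polynomially on $(C,f,g)$. The required identity
$p_M=p_A(\lam,\eps s)$ follows from the two equations
\begin{align}
p_C&=q(\lam,\eps s)+\eps^nE(C,f,g),\label{e-1}\\
-c_f\adj(-C)\,b_g&=\psi .\label{e-2}
\end{align}

\smallskip
\emph{Step 3: solution of the equations.}
Fix a closed ball centered at $\lam^d$ inside the domain of $\sigma$. For small
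$\eps$, the map
\[
Q\mapsto q(\lam,\eps s)+\eps^nE(\sigma(Q),f,g)
\]
is a contraction of this ball into itself, uniformly in $(f,g)\in K$. Its fixed
point $Q_\eps(f,g)$ is continuous in $(f,g)$ and tends to $\lam^d$ uniformly on
$K$ as $\eps\to0$. So $C_\eps(f,g)=\sigma(Q_\eps(f,g))$ solves \eqref{e-1} and
tends to $N$ uniformly. Consequently the continuous maps
\[
F_\eps(f,g)=-c_f\adj(-C_\eps(f,g))\,b_g\in\F_{k+1+h}
\]
converge uniformly on $K$ to $-c_f\,v\,w\,b_g=fg$.

If $\psi\neq0$, Lemma~\ref{l-deg} gives for each small $\eps$ a point of $K$
where $F_\eps=\psi$. If $\psi=0$, the point $(0,0)$ has this property. At that
point both \eqref{e-1} and \eqref{e-2} hold, and we let $M^\eps$ be the
corresponding pencil $M$. Since $K$ is bounded, $M^\eps\to N\oplus0$.
\qed

\subsection{Proof of Theorem~\ref{t-main} and Corollary~\ref{c-inv}}
\label{s-proof}

\pf{I1}
Let $A,B$ be isospectral. Then $\tr A_i=\tr B_i$, and the traceless parts
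$A_i^\circ$ and $B_i^\circ$ have the same Gram matrix for the nondegenerate form
$\tr(XY)$ on the three-dimensional space $\mathfrak{sl}_2(\C)$.

Suppose that this Gram matrix has rank at least two. Then the spans of the
$A_i^\circ$ and of the $B_i^\circ$ are nondegenerate, so
$A_i^\circ\mapsto B_i^\circ$ defines an isometry between them. By Witt's
theorem it extends to $\mathfrak{sl}_2(\C)$. Every isometry of this space has
the form $X\mapsto PXP^{-1}$ or $X\mapsto PX^TP^{-1}$, and
Remark~\ref{r-basic} gives $\Lambda(B)=\Lambda(A)$.

If the rank is at most one, each span has dimension at most one or is a
degenerate plane. It is then orthogonal to a nonzero nilpotent matrix, which is
conjugate to $E_{12}$. So each tuple is triangularizable over $\C$. For such a
tuple, $\Lambda$ is the largest real part of an eigenvalue of a mode (see
\cite{Lib}), and this is the same for $A$ and $B$.
\qed

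\pf{I2}
Take $B^\eps$ from Proposition~\ref{p-normal}. By items 1 and 2 of
Lemma~\ref{l-N}, $\tr(e^{t\widehat N_1}e^{t\widehat N_2})$ is a polynomial in
$t$ of degree exactly $2d-2$. Hence there is $\tau>0$, depending only on $n$,
such that $\rho_*=\rho(e^{\tau\widehat N_1}e^{\tau\widehat N_2})>1$. From
\eqref{e-bw} we obtain
\[
\eps\Lambda(B^\eps)\geq\frac1{2\tau}
\log\rho\big(e^{\tau\eps B_1^\eps}e^{\tau\eps B_2^\eps}\big)
\longrightarrow\frac{\log\rho_*}{2\tau},
\]
while $\eps\|B^\eps\|\to\|\widehat N\|>0$. So (a) holds, with
$c_n=(\log\rho_*)/(4\tau\|\widehat N\|)$, along any sequence of small enough
values of $\eps$ tending to zero.

We now choose the sequence so that (b) holds. By the Cayley--Hamilton theorem,
\[
e^{tB_i^\eps}=\sum_{j=0}^{n-1}\alpha_{i,j}(t)(B_i^\eps)^j .
\]
The entire functions $\alpha_{i,j}$ depend only on the characteristic
polynomial of $A_i$, and not on $\eps$. For fixed $i$ they are linearly
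independent, since $\alpha_{i,j}(t)=t^j/j!+O(t^n)$. For
$J=(j_1,\dots,j_{2r})\in\{0,\dots,n-1\}^{2r}$ put
\begin{align*}
\alpha_J(t)&=\alpha_{1,j_1}(t_1)\,\alpha_{2,j_2}(t_2)\cdots
\alpha_{2,j_{2r}}(t_{2r}),\\
T_J(\eps)&=\tr\big((B_1^\eps)^{j_1}(B_2^\eps)^{j_2}\cdots
(B_2^\eps)^{j_{2r}}\big).
\end{align*}
The functions $\alpha_J$ are linearly independent, and
\begin{equation}\label{e-tr}
\tr\big(e^{t_1B_1^\eps}e^{t_2B_2^\eps}\cdots e^{t_{2r}B_2^\eps}\big)
=\sum_JT_J(\eps)\,\alpha_J(t).
\end{equation}
The vector $T(\eps)=(T_J(\eps))_J$ tends to infinity, because its entry with
$J=(d-1,d-1,0,\dots,0)$ is asymptotic to $(-1)^k(k!)^2\eps^{2-2d}$.

A diagonal argument gives a sequence $\eps_\nu\to0$ along which, for every $r$,
$T/|T|$ converges to a unit vector $T^*$. The analytic function
$\sum_JT^*_J\alpha_J$ is not identically zero, so its zero set is closed and
has measure zero. Off this set, the absolute value of \eqref{e-tr} tends to
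infinity along $\eps_\nu$. As $\rho(X)\geq|\tr X|/n$, the pairs
$B^\nu=B^{\eps_\nu}$ satisfy (b).
\qed

\pf{Corollary~\ref{c-inv}}
The first claim of (i) follows from \textbf{I2}. A polynomial invariant of
degree at most three is a polynomial in the traces of the words of length at
most three in $A_1,A_2$ \cite{Pro}. Up to binomial factors, these traces are the
coefficients of $\tr A(s)^j$ for $j\leq3$. They are therefore determined by
$p_A$, which proves the second claim.

For (ii), let $\mathcal R$ be the algebra generated by these nine traces and by
$\tr(A_1^2A_2^2)$. Teranishi \cite{Ter} proved that the algebra of polynomial
invariants of two $3\times3$ matrices is $\mathcal R\oplus\mathcal R\theta$. In
particular $\theta$ is a root of a monic quadratic polynomial over
$\mathcal R$. Transposition fixes $\mathcal R$, so $A\mapsto\theta(A^T)$ is also
a root, and by Remark~\ref{r-theta} it is the other one.

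Suppose that $A$ and $B$ agree on $\mathcal R$. Then $\theta(B)$ equals
$\theta(A)$ or $\theta(A^T)$, so $B$ agrees with $A$ or with $A^T$ on all
polynomial invariants. The corresponding products of exponentials, and all
their powers, have equal traces. They thus have equal spectral radii, and
\eqref{e-bw} gives $\Lambda(B)=\Lambda(A)$.
\qed

\pf{I3}
Let $a_i,g_i$ be linear forms in $s=(s_1,s_2,s_3)$, with indices taken modulo
$3$. Consider two feedback loops that differ only in the position of the gains:
\[
A(s)=\begin{pmatrix}a_1&g_1&0\\0&a_2&g_2\\g_3&0&a_3\end{pmatrix},\qquad
B(s)=\begin{pmatrix}a_1&g_3&0\\0&a_2&g_1\\g_2&0&a_3\end{pmatrix}.
\]
With $l_i=\lam-a_i$ we have $p_A=p_B=l_1l_2l_3-g_1g_2g_3$, a cubic in
Cayley--Salmon form.

First take $g_i=s_i$ and $a_i=-s_i-\frac14(s_1+s_2+s_3)$, so that
\[
A_j=-\tfrac14I-E_{jj}+E_{j,j+1},\qquad B_j=-\tfrac14I-E_{jj}+E_{j+1,j+2}.
\]
For $t\geq0$ the matrices $e^{t/4}e^{tA_j}$ are stochastic, so $A$ is \guas.
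The matrices $e^{tB_j}$ are nonnegative, and their $(j+1,j+2)$ entry is
$te^{-t/4}$. Hence $e^{2B_3}e^{2B_1}e^{2B_2}$ is nonnegative, with $(1,1)$ entry
at least $8e^{-3/2}>1$, and so
\begin{equation}\label{e-unst}
\rho\big(e^{2B_3}e^{2B_1}e^{2B_2}\big)>1 .
\end{equation}
Both conclusions persist under small changes of the $a_i$ and $g_i$. After a
generic small change, any four of the six forms $l_i,g_i$ are linearly
independent.

We claim that $C\mapsto p_C$, as a map from triples to cubics monic in $\lam$,
is then a submersion at $B$. This suffices: every triple near $A$ is \guas, and
its characteristic form is that of a triple near $B$, which satisfies
\eqref{e-unst}.

Let $M=\lam I-B(s)$, and let $\mathcal J\subset\R[\lam,s]$ be the ideal
generated by the entries of $\adj M$. It contains $l_il_j$ and $g_ig_j$ for
$i\neq j$, and hence every product of three distinct forms among the six. Let
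$\xi,\eta$ be two distinct forms among the six. Writing one factor $\xi$ as a
combination of the other four shows that $\xi^2\eta\in\mathcal J$. Once this is
known for all $\xi\neq\eta$, the same substitution gives $\xi^3\in\mathcal J$.
Thus $\mathcal J$ contains all cubic forms.

So any cubic $\chi$ with no $\lam^3$ term equals $\tr(\adj(M)\,Y)$ for some
matrix $Y$ of linear forms in $(\lam,s)$. If $Y_0$ is the coefficient of $\lam$
in $Y$, comparison of the $\lam^3$ terms gives $\tr Y_0=0$. The matrix
$X=Y_0M-Y$ depends only on $s$. The differential of $C\mapsto p_C$ at $B$ sends
it to
\[
-\tr(\adj(M)\,X)=\chi-p_B\tr Y_0=\chi ,
\]
which proves the claim.
\qed

For the last case we work over $\C$. Write $z=(\lam,s)\in\PP^m$ and
$M_A(z)=\lam I-A(s)$. At a point where $p_A=0$ and $dp_A\neq0$, the adjugate of
$M_A$ is nonzero, so $M_A$ has corank one.

Suppose that $m=3$ and that the surface $S=\{p_A=0\}$ is smooth, in the sense
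that $dp_A$ does not vanish on it. The exact sequence
\begin{equation}\label{e-res}
0\to\mathcal O_{\PP^3}(-1)^n\xrightarrow{\,M_A\,}\mathcal O_{\PP^3}^{\,n}
\to L_A\to0
\end{equation}
then defines a line bundle $L_A$ on $S$. We write $\Pic S$ additively and denote
the hyperplane class by $H$. We need two standard facts (see \cite{Bea}). First,
dualizing \eqref{e-res} gives $L_{A^T}=(n-1)H-L_A$. Second, if $p_B=p_A$ and
$L_B=L_A$, then uniqueness of minimal resolutions gives $M_B=PM_AQ$ with
constant invertible $P,Q$. Comparing the coefficients of $\lam$ shows that $B$
is then similar to $A$.

\begin{lemma}\label{l-pic}
Let $A,B$ be isospectral complex triples, with $S$ smooth. If $H,L_A,L_B$ lie
in a subgroup of $\Pic S$ of rank at most two, then $B$ is similar to $A$ or to
$A^T$.
\end{lemma}

\pf{Lemma~\ref{l-pic}}
By \eqref{e-res}, the bundles $L_A,L_{A^T},L_B$ have the same Hilbert
polynomial. The canonical class of $S$ is $(n-4)H$, so by Riemann--Roch they
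have the same intersection numbers $L\cdot H$ and $L^2$. Put
$\kappa_A=2L_A-(n-1)H$, and define $\kappa_{A^T}$ and $\kappa_B$ likewise. Since
$\kappa_{A^T}=-\kappa_A$, we get
\[
\kappa_A\cdot H=\kappa_B\cdot H=0,\qquad\kappa_A^2=\kappa_B^2 .
\]
The surface $S$ is simply connected, so $\Pic S$ embeds in the torsion-free
group $H^2(S,\mathbb Z)$. In the given subgroup, the orthogonal complement of
$H$ has rank at most one, and it is negative definite by the Hodge index
theorem. Hence $\kappa_B=\pm\kappa_A$, that is, $L_B=L_A$ or $L_B=L_{A^T}$.
\qed

\pf{I4}
We say that a property holds for \emph{very general} $A$ if it holds outside a
countable union of proper algebraic subsets of the space of complex tuples.
Such a union meets the real tuples in a null set. Any matrix of linear forms in
which $\lam$ has an invertible coefficient becomes some $M_A$ after left
multiplication by a constant matrix. So the genericity statements below, which
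concern arbitrary matrices of linear forms, apply to $M_A$.

Let $A$ be very general and let $B$ be isospectral to $A$. Corresponding
subtuples of $A$ and $B$ are isospectral too. We first show that
\begin{equation}\label{e-triple}
(B_1,B_2,B_j)\ \text{is similar to}\ (A_1,A_2,A_j)\ \text{or to its transpose}
\end{equation}
for each $j\geq3$. After relabeling we may take $j=3$. The surface $S$ of
$(A_1,A_2,A_3)$ is smooth \cite[Proposition~1.1]{LLV}.

If $n\geq4$, the very general surface defined by an $n\times n$ determinant of
linear forms has Picard group $\mathbb Z^2$. This is a consequence of a theorem
of Lopez \cite{Lop}; see \cite[Corollary~1.10]{LLV}. So Lemma~\ref{l-pic}
applies.

If $n=3$, then $m\geq4$, and we keep only the first four modes. Let
$X^\circ\subset\PP^4$ be the set where $p_A=0$ and $dp_A\neq0$. It contains the
smooth hyperplane section $S=\{p_A=s_4=0\}$. By Bertini's theorem,
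\[
Y=\{(z,\xi)\in\PP^4\times\PP^2:\ \xi^TM_A(z)=0\}
\]
is a smooth threefold, obtained by three successive smooth ample sections. The
Lefschetz hyperplane theorem gives
$\Pic Y\cong\Pic(\PP^4\times\PP^2)=\mathbb Z^2$. Over $X^\circ$ the projection
$(z,\xi)\mapsto z$ is an isomorphism, whose inverse is given by a nonzero row of
$\adj M_A$. So $X^\circ$ is isomorphic to an open subset of the smooth variety
$Y$, and $\Pic X^\circ$ is a quotient of $\mathbb Z^2$. The cokernels of $M_A$
and $M_B$ are line bundles on $X^\circ$, and they restrict on $S$ to the bundles
of the two triples. Together with $H$, these lie in the image of
$\Pic X^\circ$. Lemma~\ref{l-pic} applies again, and \eqref{e-triple} is proved.

By \eqref{e-triple}, after a similarity and possibly a transposition of $B$ we
have $(B_1,B_2)=(A_1,A_2)$. A general pair commutes only with scalars, and by
Remark~\ref{r-theta} it is not similar to its transpose. So for each $j$ the
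first alternative in \eqref{e-triple} holds, with a scalar similarity. Thus
$B_j=A_j$ for all $j$. Real tuples that are similar over $\C$ are similar over
$\R$, and the equality of the exponents follows from Remark~\ref{r-basic}.
\qed

\end{document}
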